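# Multimodularity, Level Sets and Max-Plus Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We call a function totally multimodular if its composition with every convex increasing function is multimodular. Equivalently, the function is multimodular and so are all its level sets. The workload of a D/D/1 queue is the classical example, and we ask what other examples exist. We show that an increasing function on $\mathbb N^m$ or on $\{0,\dots,B\}^m$ is totally multimodular if and only if it is a monotone, periodic and submodular function of just two numbers: one max-plus linear and one min-plus linear form of the partial sums of its arguments. For continuous increasing functions on $\mathbb R_+^m$, only the difference of the two forms matters. For functions on $\mathbb Z^m$ with bounded level sets, the description by two forms holds in every dimension except $m=2$, where it fails. We give two applications to increasing costs on $\mathbb N^m$. Balanced rounding is optimal in the increasing convex order, for all load profiles, exactly when the cost has this form. If postponing an arrival never lowers the cost, then total multimodularity forces it to be a function of the workload of a single deterministic queue.

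**Keywords** Multimodular functions, level sets, max-plus algebra, increasing convex order, balanced sequences.

## 1 Introduction

Multimodular functions were introduced by Hajek [5] to prove that balanced sequences are optimal in the admission control of a queue without state information. Altman, Gaujal and Hordijk [1, 2] developed his method into a general optimization theory. Murota [8] showed that multimodularity is $L^\natural$-convexity after a change of variables.

Two properties of convex functions are lost in this discrete theory. A convex increasing function of a multimodular function need not be multimodular, and a level set of a multimodular function need not be a multimodular set. Both properties are used in [1]. The first yields optimality in the increasing convex order, and Theorem 2.3 of [1] gives a local test for it. The second allows the constraint that a buffer never overflows, and Lemma 5.1 of [1] proves it for the D/D/1 workload. For multimodular functions the two properties turn out to be equivalent, and we call a function that has them *totally multimodular*. Is it an accident that the example in [1] comes from a max-plus recursion?

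The main purpose of this paper is to show that it is not. Write $x_0=0$ and $x_i=a_1+\dots+a_i$. We prove that an increasing function on $\mathbb N^m$ or on $\{0,\dots,B\}^m$ is totally multimodular if and only if

$$f(a_1,\dots,a_m)=\Psi\Big(\max_{i\in I}(x_i-u_i),\ \min_{j\in J}(x_j-v_j)\Big), \tag{1}$$

where the $u_i$ and $v_j$ are constants and $\Psi$ is monotone, periodic and submodular in the sense of Definition 2.2 (Theorem 3.1). Thus the local test of [1], which involves all $m$ variables, can only be passed by a function of two. If $f$ is a continuous increasing function on $\mathbb R_+^m$, then $\Psi(s,t)$ can be taken to be a convex increasing function of $s-t$ (Theorem 3.3).

In Section 4 we drop monotonicity and work on $\mathbb Z^m$ with functions that are bounded below. The form (1) persists outside one exceptional configuration, which involves three indices. For functions with bounded level sets, the exception occurs exactly in dimension two. Section 5 applies the results to admission control, with increasing costs on $\mathbb N^m$. It characterizes Lindley's recursion, and it identifies the costs for which balanced rounding is always optimal in the increasing convex order.

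Earlier work provides tests and examples. Besides the results of [1], the maximum-component function and convex functions of a difference of two coordinates are standard examples of L-convex functions [7]. Yu and Küçükyavuz [11, Proposition 2.18] give a sufficient condition for all truncations $\max(F,c)$ of a function to be $L^\natural$-convex. Moriguchi and Murota [6] study the operations that preserve multimodularity. Murota and Shioura [9] study quasiconvex relaxations of L-convexity and their level sets. We know of no earlier description of the whole class. Our proof starts from the fact, due to Topkis [10], that a sublattice of a product is determined by its two-dimensional projections. It then orders the rows and columns of an incomplete matrix, in the spirit of the theories of biorders [4] and Monge matrices [3]. The new ingredients are a four-point inequality and an analysis of the cycles that could prevent such an ordering.

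## 2 Properties of totally multimodular functions

We first relate convex transformations to level sets (Subsection 2.1). We then encode a totally multimodular function by a matrix (Subsection 2.2), and reduce the representation (1) to an ordering problem for this matrix (Subsection 2.3). The words increasing and decreasing are used in the weak sense, and $0\in\mathbb N$.

### 2.1 General properties

For $x=(x_0,\dots,x_m)\in\mathbb Z^{m+1}$, put $\delta x=(x_1-x_0,\dots,x_m-x_{m-1})$. The indices $0,\dots,m$ are called *epochs*. To a function $f$ on a nonempty set $A\subseteq\mathbb Z^m$ we associate

$$D=\{x:\delta x\in A\},\qquad g(x)=f(\delta x).$$

As in [6], $A$ is a *multimodular set* if $D$ is closed under the componentwise minimum $\wedge$ and maximum $\vee$. A real function $f$ on such a set is *multimodular* if

$$g(x\wedge y)+g(x\vee y)\leqslant g(x)+g(y)\qquad(x,y\in D). \tag{2}$$

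We mainly use $A=\mathbb Z^m$ and the *boxes* $\mathbb N^m$ and $\{0,\dots,B\}^m$, $B\geqslant1$. On these sets (2) is equivalent to Hajek's inequalities for the base $\{-e_1,e_1-e_2,\dots,e_{m-1}-e_m,e_m\}$, imposed whenever their four terms are defined. Indeed, raising one coordinate of $x$ by one adds a vector of the base to $\delta x$, and any two comparable points of $D$ are joined by such steps within $D$.

**Definition 2.1.** *The function $f$ is totally multimodular if $h\circ f$ is multimodular for every convex increasing $h:\mathbb R\to\mathbb R$.*

The equivalence of (a) and (d) below is the global form of Theorem 2.3 in [1].

**Lemma 2.1.** *For a multimodular function $f$, the following are equivalent.*

*(a) $f$ is totally multimodular.*

*(b) $e^{\theta f}$ is multimodular for arbitrarily large values of $\theta$.*

*(c) Every nonempty level set $\{a\in A:f(a)\leqslant c\}$ is a multimodular set.*

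*(d) For all $x,y\in D$,*

$$\max\{g(x\wedge y),g(x\vee y)\}\leqslant\max\{g(x),g(y)\}. \tag{3}$$

*Proof.* Clearly (a) implies (b), and (c) is a restatement of (d). Letting $\theta\to\infty$ in (b) gives (d).

Assume (d). Let $\alpha\geqslant\beta$ be the values of $g$ at $x$ and $y$, and let $\alpha'\geqslant\beta'$ be its values at $x\wedge y$ and $x\vee y$. Then $\alpha'\leqslant\alpha$ and $\alpha'+\beta'\leqslant\alpha+\beta$. If $\beta'\leqslant\beta$, inequality (2) for $h\circ g$ follows from the monotonicity of $h$. Otherwise,

$$h(\beta')-h(\beta)\leqslant h(\alpha'+\beta'-\beta)-h(\alpha')\leqslant h(\alpha)-h(\alpha').\qquad∎$$

### 2.2 A four-point inequality

A *row* $p=(i,k)$ stands for the condition $x_i\geqslant k$, and a *column* $q=(j,l)$ for the condition $x_j\leqslant l$. Here $i,j$ are epochs and the *levels* $k,l$ are integers. A point *meets* a row or a column if it satisfies the condition. The pair $(p,q)$ is *feasible* if some point of $D$ meets both. This means

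- $i\neq j$ or $k\leqslant l$, when $A=\mathbb Z^m$;
- $i>j$ or $k\leqslant l$, when $A=\mathbb N^m$;
- $k-l\leqslant B\max(i-j,0)$, when $A=\{0,\dots,B\}^m$.

Two rows and two columns, not necessarily distinct, form a *rectangle* if all four pairs are feasible.

Let $f$ be totally multimodular and bounded below, and put $\gamma=\inf f$. For a feasible pair, define

$$w(p,q)=\inf\{g(x):x\in D,\ x_i\geqslant k,\ x_j\leqslant l\}=\varphi_{ij}(k-l). \tag{4}$$

The infimum depends on the levels only through $k-l$, because adding a constant to all coordinates of $x$ does not change $\delta x$. Each $\varphi_{ij}$ is increasing and has infimum $\gamma$.

**Lemma 2.2.** *Let $P$ and $Q$ be finite nonempty sets of rows and columns such that all pairs in $P\times Q$ are feasible. Let $c>\max_{P\times Q}w$. Then some $x\in D$ with $g(x)\leqslant c$ meets all elements of $P$ and $Q$.*

*Proof.* We use the lattice construction behind Topkis's theorem [10]. For each pair, choose $y^{pq}\in D$ that meets $p$ and $q$ and has $g(y^{pq})\leqslant c$. The point $y^p=\bigwedge_{q\in Q}y^{pq}$ meets $p$ and every column of $Q$. Hence $x=\bigvee_{p\in P}y^p$ meets every row of $P$ and every column of $Q$. By (3), $g(x)\leqslant c$. ∎

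The next theorem characterizes the totally multimodular functions that are bounded below, on any multimodular set.

**Theorem 2.1.** *(a) Let $f$ be totally multimodular and bounded below. Then*

$$g(x)=\max_{i,j}\ w\big((i,x_i),(j,x_j)\big)\qquad(x\in D), \tag{5}$$

*and every rectangle $p,p',q,q'$ satisfies*

$$w(p,q)+w(p',q')\leqslant w(p,q')+M, \tag{6}$$

*where $M$ is the largest of its four entries.*

*(b) Conversely, let $A$ be a multimodular set and let $I,J$ be nonempty sets of epochs. Let $w$ be any real function on the feasible pairs with epochs in $I\times J$. Suppose that $w$ is an increasing function of $k-l$ for each $(i,j)$, and that it satisfies (6) in every rectangle. Then (5), with the maximum taken over $I\times J$, defines a totally multimodular function.*

*Proof.* (a) By (4), $g(x)$ is at least the maximum in (5). The only point that meets all the rows $(i,x_i)$ and all the columns $(j,x_j)$ is $x$. So Lemma 2.2 gives the reverse inequality.

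Now take a rectangle and $\epsilon>0$. By Lemma 2.2, some $x$ with $g(x)\leqslant M+\epsilon$ meets $p,p',q,q'$. Choose $y$ that meets $p$ and $q'$ and has $g(y)\leqslant w(p,q')+\epsilon$. Then $x\wedge y$ meets $p$ and $q$, while $x\vee y$ meets $p'$ and $q'$. By (2),

$$w(p,q)+w(p',q')\leqslant g(x\wedge y)+g(x\vee y)\leqslant M+w(p,q')+2\epsilon .$$

(b) By the monotonicity of $w$, we have $g(z)\geqslant w(p,q)$ whenever $z$ meets $p$ and $q$. Let $x,y\in D$. Let $(p,q)$ attain the maximum (5) for $x\wedge y$, and let $(p',q')$ attain it for $x\vee y$. Both $x$ and $y$ meet $p$ and $q'$. One of them, say $x$, meets $q$, and one of them meets $p'$.

If $y$ meets $p'$, then $g(x)\geqslant w(p,q)$ and $g(y)\geqslant w(p',q')$, which gives (2) and (3). If $x$ meets $p'$, then $p,p',q,q'$ form a rectangle with $g(x)\geqslant M$, and $g(y)\geqslant w(p,q')$. Then (3) is immediate and (2) follows from (6). Lemma 2.1 completes the proof. ∎

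Inequality (6) holds for every labelling of the rectangle, so it is symmetric between rows and columns. We shall use it in the following ways.

**Lemma 2.3.** *Let $f$ be totally multimodular and bounded below.*

*(a) If $w(p,q)>w(p,q')$ in a rectangle, then $w(p',q)\geqslant w(p',q')$. The latter inequality is strict if $w(p',q)>w(p,q)$.*

*(b) If $w(p,q)$ is the largest entry of a rectangle, then $w(p,q')+w(p',q)\leqslant w(p,q)+w(p',q')$.*

*(c) If $\varphi_{ij}$ is defined on all of $\mathbb Z$, then it is convex. Hence it is identically $\gamma$ or tends to $+\infty$.*

*Proof.* (a) By (6), $w(p',q')<M$. So neither entry in column $q'$ equals $M$. If $w(p',q')>w(p',q)$, the same argument shows that neither entry in column $q$ equals $M$, which is absurd. If $w(p',q)>w(p,q)$, then $M=w(p',q)$, and the strict inequality follows.

(b) Exchange $p$ and $p'$ in (6).

(c) Apply (b) to the rows $(i,r+1),(i,r)$ and the columns $(j,0),(j,1)$. ∎

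### 2.3 The max-plus form

Given nonempty sets of epochs $I,J$ and real weights $(u_i)_{i\in I}$ and $(v_j)_{j\in J}$, put

$$U(x)=\max_{i\in I}(x_i-u_i),\qquad V(x)=\min_{j\in J}(x_j-v_j). \tag{7}$$

Let $\Gamma$ be the set of points $(k-u_i,\,l-v_j)$ for which $i\in I$, $j\in J$ and the pair $((i,k),(j,l))$ is feasible.

**Definition 2.2.** *The function $f$ has max-plus form if $f(\delta x)=\Psi(U(x),V(x))$ on $D$, for some $I,J,u,v$ and some $\Psi:\Gamma\to\mathbb R$ such that*

- $\langle1\rangle$ $\Psi(s+1,t+1)=\Psi(s,t)$;
- $\langle2\rangle$ *$\Psi$ is increasing in $s$ for fixed $t$, and decreasing in $t$ for fixed $s$;*
- $\langle3\rangle$ *$\Psi(s,t)+\Psi(s',t')\leqslant\Psi(s',t)+\Psi(s,t')$ whenever $s\leqslant s'$, $t\leqslant t'$ and the four points lie in $\Gamma$.*

For instance, $\Psi(s,t)=\psi(s-t)$ has these properties if $\psi$ is convex and increasing. We are free to add a constant to all the $u_i$, or to all the $v_j$, and to translate $\Psi$ accordingly.

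**Lemma 2.4.** *A function of max-plus form is totally multimodular.*

*Proof.* Apply Theorem 2.1(b) to $w((i,k),(j,l))=\Psi(k-u_i,l-v_j)$. By $\langle2\rangle$, the maximum in (5) is $\Psi(U(x),V(x))$. Also by $\langle2\rangle$, one diagonal of each rectangle consists of a largest and a smallest entry. If this diagonal is on the left of (6), the inequality is obvious. If the other one is, it follows from $\langle3\rangle$. ∎

For the converse, let $f$ be totally multimodular, bounded below and not constant. Let $I(f)$ and $J(f)$ be the sets of epochs $i$ and $j$, respectively, that occur in some entry $w((i,k),(j,l))>\gamma$. By (5), both sets are nonempty.

For columns, write $q\succ q'$ if some row $p$ is feasible with both and satisfies $w(p,q)>w(p,q')$. We call $p$ a *witness*. The relation $p\succ p'$ between rows is defined symmetrically.

**Lemma 2.5.** *The relation $\succ$ has no cycle of length one or two. If $q''\succ q\succ q'$ are consecutive in a shortest cycle of columns, then no witness of $q\succ q'$ is feasible with $q''$.*

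*Proof.* The first assertion follows from Lemma 2.3(a). Suppose that a witness $p$ of $q\succ q'$ is feasible with $q''$. Together with a witness of $q''\succ q$, it forms a rectangle on the columns $q''$ and $q$. Lemma 2.3(a) gives $w(p,q'')\geqslant w(p,q)>w(p,q')$. Thus $q''\succ q'$, and the cycle can be shortened. ∎

**Lemma 2.6.** *Let $f$ be totally multimodular, bounded below and not constant. Suppose that $A=\mathbb Z^m$, or that $A$ is a box and $f$ is increasing. If $\succ$ has no cycle of columns and no cycle of rows, then $f$ has max-plus form with $I=I(f)$, $J=J(f)$ and*

$$\Psi(k-u_i,\,l-v_j)=w\big((i,k),(j,l)\big).$$

The proof solves a system of difference inequalities and is given in Appendix A.

## 3 The structure of increasing costs

In this section $f$ is increasing on a box, as are the costs in the admission problems of [1]. Then $\gamma=f(0)$. A constant vector $x$ shows that $w((i,k),(j,l))=\gamma$ whenever $k\leqslant l$. Therefore an entry can exceed $\gamma$ only if $k>l$, and feasibility then requires $i>j$.

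### 3.1 The representation theorem

**Theorem 3.1.** *An increasing function on $\mathbb N^m$ or on $\{0,\dots,B\}^m$ is totally multimodular if and only if it has max-plus form.*

*Proof.* "if": This is Lemma 2.4.

"only if": Constant functions have max-plus form, so assume that $f$ is not constant. We give a key $\kappa$ to each row $p=(i,k)$ and each column $q=(j,l)$. On $\{0,\dots,B\}^m$, let $\kappa(p)=k-Bi$ and $\kappa(q)=l-Bj$. On $\mathbb N^m$, let $\kappa(p)=-i$ and $\kappa(q)=-j-1$. The description of the feasible pairs and the observation above show that, in both cases,

- if $\kappa(p)\leqslant\kappa(q)$, then $(p,q)$ is feasible;
- if $(p,q)$ is feasible and $w(p,q)>\gamma$, then $\kappa(p)\leqslant\kappa(q)$.

Suppose that there is a cycle of columns, and take a shortest one. Let $q$ be a column of least key in it, with neighbours $q''\succ q\succ q'$. A witness $p$ of $q\succ q'$ has $w(p,q)>\gamma$. Hence $\kappa(p)\leqslant\kappa(q)\leqslant\kappa(q'')$, and $p$ is feasible with $q''$. This contradicts Lemma 2.5.

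The substitution $x_i\mapsto-x_{m-i}$ exchanges rows and columns. It turns $f$ into $f(a_m,\dots,a_1)$, which is increasing and totally multimodular on the same box. So there is no cycle of rows either, and Lemma 2.6 applies. ∎

**Remark 3.1.** By Lemma 2.1, a multimodular increasing cost on a box already has max-plus form if its risk-sensitive versions $e^{\theta f}$ are multimodular for arbitrarily large $\theta$. The same is true if the analogue of Lemma 5.1 of [1] holds for every threshold, that is, if all level sets are multimodular. Note that the theorem concerns a single deterministic function. For the G/G/1 queue, [1] uses the multimodularity of $E\,h(W)$, where the workload $W$ is random. We make no claim about such averages.

### 3.2 Dependence on the difference of the two forms

On $\mathbb N^m$, the function $\Psi$ is close to a function of $s-t$. If $f$ does not depend on its first or its last argument, that argument can be deleted. So the additional assumption in the next theorem only excludes constants.

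**Theorem 3.2.** *Let $f$ be increasing and totally multimodular on $\mathbb N^m$, and suppose that it depends on $a_1$ and on $a_m$. For $r\in\mathbb Z$, put $\varphi(r)=\min\{f(a):a_1+\dots+a_m\geqslant r\}$. Then $\varphi$ is convex, increasing and unbounded. Moreover, $f$ has a max-plus form with $m\in I$, $0\in J$ and $u_m=v_0=0$, for which*

$$\varphi\big(\lfloor U(x)\rfloor-\lceil V(x)\rceil\big)\leqslant f(\delta x)\leqslant\varphi\big(\lceil U(x)\rceil-\lfloor V(x)\rfloor\big). \tag{8}$$

*Proof.* Take the form given by Lemma 2.6. We have $0\notin I$ and $m\notin J$. Since $f$ depends on $a_1$ and $a_m$, both $x_0$ and $x_m$ occur in the form. Hence $0\in J$ and $m\in I$, and we normalize $u_m=v_0=0$. Then $\Psi(k,l)=\varphi_{m0}(k-l)=\varphi(k-l)$ for integers $k,l$.

Every row of epoch $m$ is feasible with every column whose epoch is in $J$. So $\langle2\rangle$ gives

$$\Psi(U,V)\leqslant\Psi(\lceil U\rceil,V)\leqslant\Psi(\lceil U\rceil,\lfloor V\rfloor),$$

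and the lower bound is obtained in the same way. By (8), $\varphi$ is not constant. Lemma 2.3(c) gives its remaining properties. ∎

The two arguments of $\varphi$ in (8) differ by at most two. Up to two customers, the cost is therefore determined by the weights and one convex function of one variable. The rounding cannot be removed.

**Counter-example 3.1.** Let $m=2$, $U(x)=\max(x_1+\frac12,x_2)$ and $V(x)=\min(x_0,x_1-\frac12)$. On $(\frac12\mathbb Z)^2$, put $\Psi(s,t)=c(s,t)\,16^{s-t}$, where $c$ takes values in $[1,2]$ and satisfies $\langle1\rangle$. A step of $\frac12$ upwards in $s$ or downwards in $t$ at least doubles $\Psi$, so $\langle2\rangle$ and $\langle3\rangle$ hold. The resulting function $f$ on $\mathbb N^2$ is increasing, since $x_2$ occurs only in $U$ and $x_0$ only in $V$.

For $k\geqslant1$, we have $f(k,0)=\Psi(k+\frac12,0)$ and $f(0,k)=\Psi(k,-\frac12)$. We can choose $c$ so that $f(k,0)-f(0,k)$ alternates in sign. This is impossible for an increasing function of $U'-V'$, whatever the forms $U',V'$ of type (7), because $U'-V'$ is eventually affine along each axis.

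The rounding disappears when the admitted amounts are real numbers. For $A=\mathbb R_+^m$, define total multimodularity as before, with $x\in\mathbb R^{m+1}$.

**Theorem 3.3.** *A continuous increasing function $f$ on $\mathbb R_+^m$ is totally multimodular if and only if*

$$f(\delta x)=\psi\Big(\max_{i\in I}(x_i-u_i)-\min_{j\in J}(x_j-v_j)\Big)$$

*for some nonempty sets of epochs $I,J$, real weights $u_i,v_j$ and convex increasing function $\psi$.*

The proof passes to the limit in (8). It is given in Appendix B.

## 4 The structure of costs that are not monotone

We now take $A=\mathbb Z^m$ and let $f$ be totally multimodular, bounded below and not constant. A pair is infeasible only if its two epochs coincide, and feasible pairs with equal epochs have $w=\gamma$. We write $I=I(f)$ and $J=J(f)$.

**Lemma 4.1.** *If $i\in I$, $j\in J$ and $i\neq j$, then $\varphi_{ij}$ tends to $+\infty$.*

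*Proof.* By Lemma 2.3(c), there are epochs $j'\neq i$ and $i'\neq j$ such that $\varphi_{ij'}$ and $\varphi_{i'j}$ tend to $+\infty$. Consider the rectangle $p=(i,n)$, $p'=(i',0)$, $q=(j',0)$, $q'=(j,-n)$. Its entries are

$$w(p,q)=\varphi_{ij'}(n),\quad w(p',q')=\varphi_{i'j}(n),\quad w(p,q')=\varphi_{ij}(2n),\quad w(p',q)=\varphi_{i'j'}(0).$$

If $\varphi_{ij}$ were bounded, $M$ would be one of the first two entries for large $n$. By (6), the other one would be at most $\varphi_{ij}(2n)$, a contradiction. ∎

**Theorem 4.1.** *Let $f$ be totally multimodular on $\mathbb Z^m$, bounded below and not constant. Suppose that neither of the sets $I(f)$, $J(f)$ is a three-element subset of the other. Then $f$ has max-plus form.*

*Proof.* Suppose that there is a cycle of columns. Take a shortest one, with columns $q_n=(j_n,l_n)$ indexed cyclically so that $q_n\succ q_{n+1}$. Let $S$ be the set of the epochs $j_n$.

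Let $p=(i,k)$ be any witness of $q_n\succ q_{n+1}$. By Lemma 2.5 it is not feasible with $q_{n-1}$, so

$$i=j_{n-1}\qquad\text{and}\qquad k>l_{n-1}. \tag{9}$$

Since $w(p,q_n)>\gamma$, we also have $i\neq j_n$, $i\in I$ and $j_n\in J$. Thus consecutive epochs in the cycle differ, and $S\subseteq I\cap J$.

Suppose that $S$ has only two elements. Then $j_{n+1}=j_{n-1}=i$. Since $p$ is feasible with $q_{n+1}$, we get $l_{n+1}\geqslant k>l_{n-1}$. This cannot hold for all $n$ in a cycle. So $S$ has at least three elements.

Now fix $n$, and let $d\in I\setminus\{j_n,j_{n+1}\}$. Every row $(d,k')$ is feasible with $q_n$ and $q_{n+1}$. By Lemma 4.1, $w((d,k'),q_n)>w(p,q_n)$ for large $k'$. The strict case of Lemma 2.3(a) then shows that $(d,k')$ is also a witness of $q_n\succ q_{n+1}$. By (9), $d=j_{n-1}$. Hence $I$ has at most three elements. It follows that $I=S$ is a three-element subset of $J$, which was excluded.

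The substitution $x\mapsto-x$ exchanges rows with columns, and $I$ with $J$. So there is no cycle of rows either, and Lemma 2.6 applies. ∎

**Corollary 4.1.** *Let $f:\mathbb Z^m\to\mathbb R$ be bounded below. Suppose that $f$ is increasing, or that it is decreasing, or that it has bounded level sets and $m\neq2$. Then $f$ is totally multimodular if and only if it has max-plus form.*

*Proof.* By Lemma 2.4, we need only consider a totally multimodular $f$ that is not constant. Suppose that $f$ is increasing and $i<j$. Lowering $a_j$ makes $x_i-x_j$ arbitrarily large without raising the cost, so $\varphi_{ij}\equiv\gamma$. By Lemma 4.1, $I\cap J$ has at most one element. The decreasing case follows by considering $f(-a)$. If the level sets are bounded, every $\varphi_{ij}$ with $i\neq j$ is unbounded, so $I=J$ has $m+1\neq3$ elements. Theorem 4.1 applies in each case. ∎

The exception for $m=2$ does occur.

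**Counter-example 4.1.** Take the epochs $0,1,2$ modulo $3$, and let $r_{ii}=0$, $r_{i,i+1}=1$, $r_{i,i-1}=2$. These numbers satisfy the triangle inequality. Define $f$ on $\mathbb Z^2$ by

$$g(x)=\max_{i,j}\,(x_i-x_j-r_{ij}).$$

Its level sets are bounded, and it is given by (5) with $w((i,k),(j,l))=(k-l-r_{ij})^+$.

To check (6), take a rectangle with row epochs $i,i'$ and column epochs $j,j'$. If $i=i'$ or $j=j'$, then $r_{ij}+r_{i'j'}=r_{ij'}+r_{i'j}$. Otherwise a row and a column have the same epoch, say $i=j$, and their levels satisfy $k\leqslant l$. In that entry, replace $r_{ii}$ by $r_{ij'}+r_{i'i}-r_{i'j'}\geqslant0$. The entry remains zero, and the same identity now holds. In all cases the four entries are $(s-t)^+$ for two values of $s$ and two values of $t$. So (6) holds as in Lemma 2.4, and $f$ is totally multimodular by Theorem 2.1(b).

Let $x$ have $x_i=2$ and $x_{i-1}=x_{i+1}=0$. Then $g(x)=1$, and raising $x_{i+1}$ to $1$ lowers $g$ to $0$. In a max-plus form, this can happen only if $i+1$ belongs to $J$ and is the unique minimizer in $V(x)$. Hence $J=\{0,1,2\}$ and $v_{i+1}>v_{i-1}$ for all three values of $i$. This is impossible.

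## 5 Application of the structure theorems

We return to increasing costs on $\mathbb N^m$, where $a_n$ is the number of customers admitted at epoch $n$.

### 5.1 A characterization of the workload

Consider an initially empty queue with unit service times and deterministic inter-arrival times $\tau_1,\dots,\tau_{m-1}\in[0,\infty]$. The workload just after epoch $n$ obeys Lindley's recursion

$$W_1=a_1,\qquad W_{n+1}=(W_n-\tau_n)^++a_{n+1}.$$

With $\beta_j=\tau_{j+1}+\dots+\tau_{m-1}$ and $\beta_{m-1}=0$, its solution is $W_m=\max_{0\leqslant j<m}(x_m-x_j-\beta_j)$. Let $T$ be the union of the sets $\mathbb Z-\beta_j$ over all finite $\beta_j$.

The workload $W_m$ is increasing in $a$, and postponing an arrival never lowers it. Together with total multimodularity, these two qualitative properties force a cost to come from such a queue.

**Theorem 5.1.** *Let $f$ be increasing on $\mathbb N^m$, and suppose that $f(a+e_n)\leqslant f(a+e_{n+1})$ for all $a$ and all $1\leqslant n<m$. Then $f$ is totally multimodular if and only if $f=\psi(W_m)$, for some inter-arrival times and some $\psi:T\to\mathbb R$ such that $\psi(t)$ and $\psi(t+1)-\psi(t)$ are both increasing on $T$.*

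*Proof.* "if": Apply Lemma 2.4 with $I=\{m\}$, $u_m=0$, $J=\{j:\beta_j<\infty\}$, $v_j=-\beta_j$ and $\Psi(s,t)=\psi(s-t)$.

"only if": We may assume that $f$ is not constant. Let $x\in D$ and $j<i$. Let $y\in D$ meet the row $(m,x_m)$ and the column $(j,x_j)$. Raising $y_i,\dots,y_{m-1}$ to the value $y_m$ moves customers to an earlier epoch, so it does not raise the cost. The new point meets $(i,x_i)$ and $(j,x_j)$. Therefore

$$w\big((i,x_i),(j,x_j)\big)\leqslant w\big((m,x_m),(j,x_j)\big).$$

The terms of (5) with $i\leqslant j$ equal $\gamma$. So only the row of epoch $m$ is needed in (5), and in particular $m\in I(f)$.

Take the form given by Lemma 2.6, with $u_m=0$ and $\max_jv_j=0$. By $\langle2\rangle$ and $\langle1\rangle$,

$$g(x)=\Psi(x_m,V(x))=\psi(x_m-V(x)),\qquad\text{where }\ \psi(t)=\Psi(0,-t).$$

The function $\psi$ is defined on $\bigcup_{j\in J}(\mathbb Z+v_j)$. It is increasing by $\langle2\rangle$, and its unit increments are increasing by $\langle3\rangle$.

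For $0\leqslant j<m$, put $\beta_j=\min\{-v_{j'}:j'\in J,\ j'\leqslant j\}$, with $\min\emptyset=\infty$. This sequence is decreasing and $\beta_{m-1}=0$, so it comes from inter-arrival times in $[0,\infty]$. Since $x_m-x_j$ is decreasing in $j$,

$$x_m-V(x)=\max_{j\in J}(x_m-x_j+v_j)=\max_{0\leqslant j<m}(x_m-x_j-\beta_j)=W_m.$$

Finally, $T$ is contained in the domain of $\psi$. ∎

### 5.2 Optimality of balanced rounding

Suppose that the mean number of admissions at each epoch is prescribed by a *load profile* $z\in\mathbb R_+^m$. Let $\Theta$ be uniform on $[0,1]$. The *balanced rounding* of $z$ is the random vector

$$a^z_n=\lfloor\Theta+z_1+\dots+z_n\rfloor-\lfloor\Theta+z_1+\dots+z_{n-1}\rfloor,\qquad n=1,\dots,m .$$

It has mean $z$. For a constant profile, it is the randomized balanced policy of [1].

We use the following result of [1, Theorem 2.1 and Corollary 2.1], whose "only if" part goes back to Hajek [5]. *A real function $F$ on $\mathbb N^m$ is multimodular if and only if $\widetilde F(z)=E\,F(a^z)$ is convex on $\mathbb R_+^m$.*

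**Theorem 5.2.** *For an increasing function $f$ on $\mathbb N^m$, the following are equivalent.*

*(a) For every load profile $z$, every finitely supported random vector $Y$ in $\mathbb N^m$ with mean $z$, and every convex increasing $h$,*

$$E\,h(f(a^z))\leqslant E\,h(f(Y)).$$

*(b) $f$ has max-plus form.*

*Proof.* Put $F=h\circ f$. Under (b), $F$ is multimodular, so $\widetilde F$ is convex. Since $\widetilde F$ agrees with $F$ on $\mathbb N^m$, Jensen's inequality gives (a).

Under (a), $\widetilde F(z)$ is the minimum of $E\,F(Y)$ over all finitely supported laws with mean $z$. By mixing laws, we see that this minimum is convex in $z$. So $F$ is multimodular for every $h$, and Theorem 3.1 gives (b). ∎

For example, $f(a)=a_1+a_3$ is increasing and multimodular. At $z=(\frac12,\frac12,\frac12)$, balanced rounding gives the costs $0$ and $2$ with equal probability. A fair choice between $(1,1,0)$ and $(0,0,1)$ always gives the cost $1$, which is smaller in the increasing convex order. By Theorem 5.2, balanced rounding fails to be optimal in this order, at some profile, for every increasing cost that is not of the form (1).

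## A Appendix A: proof of Lemma 2.6

Write $I=I(f)$ and $J=J(f)$. The relation $q\succ q'$ is preserved when the same integer is added to both levels. It is also preserved when the level of $q'$ is raised, since a witness remains a witness. For distinct $j,j'\in J$, put

$$E_{jj'}=\{n\in\mathbb Z:(j,0)\succ(j',n)\}.$$

We first show that this set is bounded below.

*Case 1: $A=\{0,\dots,B\}^m$.* A witness $(i,k)$ has $w((i,k),(j,0))>\gamma$, so $k>0$. It is feasible with $(j',n)$, so $k-n\leqslant mB$. Hence $n>-mB$.

*Case 2: $A=\mathbb N^m$ or $A=\mathbb Z^m$.* Since $j'\in J$, some $\varphi_{ij'}$ is not identically $\gamma$. This requires $i>j'$ on $\mathbb N^m$, and $i\neq j'$ on $\mathbb Z^m$. So $\varphi_{ij'}$ is defined on all of $\mathbb Z$, and it tends to $+\infty$ by Lemma 2.3(c). The row $(i,0)$ is feasible with $(j,0)$ and with every $(j',n)$. For all sufficiently negative $n$, it is a witness of $(j',n)\succ(j,0)$. By Lemma 2.5, such $n$ are not in $E_{jj'}$.

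Consider the directed graph on $J$ with an arc $j\to j'$ of length $c_{jj'}=\min E_{jj'}$ whenever $E_{jj'}\neq\emptyset$. A simple cycle through $j$ of total length $L$ yields a chain $(j,0)\succ\dots\succ(j,L)$. If $L\leqslant0$, raising the last level to $0$ gives a cycle of columns. Hence $L\geqslant1$.

A simple cycle has at most $m+1$ arcs. So the lengths $c_{jj'}-\frac1{m+1}$ have no negative cycle, and shortest-path potentials give real numbers $v_j$ with $v_{j'}-v_j<c_{jj'}$ on every arc. These inequalities are strict, so we may perturb the $v_j$ to make them distinct modulo $1$. For columns with epochs in $J$, we obtain

$$(j,l)\succ(j',l')\ \Longrightarrow\ l-v_j<l'-v_{j'}. \tag{10}$$

For $j=j'$, this holds because $\varphi_{ij}$ is increasing.

The substitution $x_i\mapsto-x_{m-i}$ preserves the hypotheses and exchanges rows and columns. It gives numbers $(u_i)_{i\in I}$, distinct modulo $1$, such that for rows with epochs in $I$,

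$$(i,k)\succ(i',k')\ \Longrightarrow\ k-u_i>k'-u_{i'}. \tag{11}$$

Each point of $\Gamma$ now comes from exactly one feasible pair, so the formula in the lemma defines $\Psi$. Property $\langle1\rangle$ follows from (4), and $\langle2\rangle$ follows from (10) and (11). By $\langle2\rangle$, $\Psi(s',t)$ is the largest of the four entries in $\langle3\rangle$. So $\langle3\rangle$ follows from Lemma 2.3(b).

Finally, the terms of (5) with $i\notin I$ or $j\notin J$ equal $\gamma$ and can be dropped. By $\langle2\rangle$, the largest remaining term is $\Psi(U(x),V(x))$. ∎

## B Appendix B: proof of Theorem 3.3

"if": The proofs of Lemma 2.1, Theorem 2.1(b) and Lemma 2.4 do not use the integrality of the coordinates or of the levels.

"only if": The constant case is clear. After deleting arguments at both ends, we may assume that $f$ depends on $a_1$ and on $a_m$. Put $\epsilon_n=2^{-n}$ and, for real $r$,

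$$\psi(r)=\min\Big\{f(a):a\in\mathbb R_+^m,\ \sum_i a_i\geqslant r\Big\},\qquad\psi_n(r)=\min\Big\{f(a):a\in\epsilon_n\mathbb N^m,\ \sum_i a_i\geqslant r\Big\}.$$

Since $f$ is continuous and increasing, so is $\psi$. Rounding $a$ down to the grid gives

$$\psi_n(r-m\epsilon_n)\leqslant\psi(r)\leqslant\psi_n(r).$$

Hence $\psi_n\to\psi$ uniformly on bounded sets.

By continuity, the function $a\mapsto f(\epsilon_na)$ on $\mathbb N^m$ depends on $a_1$ and $a_m$ for large $n$. It is increasing and totally multimodular, so Theorem 3.2 applies. Thus $\psi_n$ is convex and unbounded on $\epsilon_n\mathbb Z$. It follows that $\psi$ is convex and tends to $+\infty$.

Multiply the weights of Theorem 3.2 by $\epsilon_n$. This gives forms $U_n,V_n$ with $u^n_m=v^n_0=0$ such that $R_n=U_n-V_n$ satisfies

$$\psi_n\big(R_n(x)-2\epsilon_n\big)\leqslant f(\delta x)\leqslant\psi_n\big(R_n(x)+2\epsilon_n\big) \tag{12}$$

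for all $x\in D\cap\epsilon_n\mathbb Z^{m+1}$. At $x=0$ we get $\psi(R_n(0)-2\epsilon_n)\leqslant f(0)$. So

$$R_n(0)=\max_i(-u_i^n)+\max_jv_j^n$$

is bounded above. Both maxima are nonnegative, so each of them is bounded above.

Pass to a subsequence along which the index sets are constant and all weights converge in the extended real line. Delete the epochs for which $u_i^n\to+\infty$ from $I$, and those for which $v_j^n\to-\infty$ from $J$. The epochs $m\in I$ and $0\in J$ remain. Then $R_n\to U-V$ pointwise, where $U$ and $V$ have the limiting weights. By (12), $f(\delta x)=\psi(U(x)-V(x))$ at all dyadic points of $D$, and by continuity everywhere. ∎
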